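# Debiased Machine Learning of Set-Identified Linear Models of Growing Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semenova (2023) proves a uniform Gaussian limit theorem for a debiased estimator of the support function of an identified set in $\mathbb R^d$, with $d$ fixed. I let $d$ grow with the sample size $N$. Under sub-Gaussian conditions with dimension-free constants, the uniform linear expansion, the Gaussian approximation and exact bootstrap coverage all hold when $d\log^2N=o(\sqrt N)$. In the Partially Linear IV Model, the usual $o(N^{-1/4})$ first-stage rate still suffices. The order $\sqrt N$ is sharp. Beyond it, no estimator admits the linear expansion, and the Gaussian approximation fails. The bootstrap radius nevertheless remains correct up to a factor $1+o(1)$ for $d$ almost as large as $N$.

## 1. Introduction and Motivation.

Surveys often report wages, income and wealth in brackets. The researcher then knows only that $Y_L\le Y\le Y_U$, and regression coefficients are identified up to a convex set. With many treatments, or with a treatment interacted with many characteristics, this set has high dimension.

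Semenova (2023, Theorems 1 and 2) estimates the support function of the set after the controls have been partialled out by machine learning. She shows that the estimator is asymptotically linear and Gaussian uniformly over directions, and that a multiplier bootstrap is valid. Her theory allows many controls but keeps the dimension $d$ of the set fixed. The constant in her smooth boundary condition must grow at least like $\sqrt d$, and her envelope and entropy constants also depend on $d$.

This paper determines, up to logarithms, how large $d$ can be in her limit theorem. There are three results.

1. The linear expansion, the Gaussian approximation and exact bootstrap coverage hold when $d\log^2N=o(\sqrt N)$. No entropy condition is placed on the fitted nuisance functions.
2. The first two conclusions fail once $d$ is of order $\sqrt N$, even when the nuisance functions are known. The linear expansion then fails for every estimator.
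3. If $d\to\infty$ and $d\log^4N=o(N)$, the ratio of the bootstrap radius to the actual estimation error tends to one.

The difficulty is that the support function process is nonlinear in the direction. It is therefore not a linear function of a $d$-dimensional sample mean. Its supremum has size $\sqrt d$ and bounded variance, so exact coverage calls for a relative error of $o(d^{-1/2})$. I obtain this accuracy by comparing the increments of the process with Gaussian increments, and by proving an anti-concentration bound that is free of $d$.

**Literature review. Set identification.** Support function inference was developed by Beresteanu and Molinari (2008), Bontemps, Magnac and Maurin (2012) and Chandrasekhar et al. (2012). The closest work is Semenova (2023), who combines it with the orthogonality and cross-fitting of Chernozhukov et al. (2018). The model, the orthogonal moment, the influence function and the bound on the bias from sign mistakes used below are hers. Later debiased procedures include Liu and Molinari (2024), Khandamiryan and Semenova (2026) and Korobka and Semenova (2026). To my knowledge, this literature holds the dimension of the set fixed. For point-identified models of growing dimension, see Portnoy (1988) and Mammen (1993).

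**Gaussian approximation.** The general coupling of Chernozhukov, Chetverikov and Kato (2016, Theorem 2.1) has an error of order at least $d^{2/3}N^{-1/6}$ here, so it needs $d^4=o(N)$. For rectangles in $\mathbb R^M$, Aronow and Lopatto (2026) obtain the optimal order $(\log M)^{3/2}/\sqrt N$. Chernozhukov et al. (2026) and Lopes and Masini (2026) treat general covariance matrices. A net of the sphere has $\log M\gtrsim d$, so a bound of this order needs $d^3=o(N)$. I reach $d^2=o(N)$, up to logarithms, by using the structure of the model.

My comparison argument builds on the martingale embedding approach of Eldan, Mikulincer and Zhai (2020). It also uses the smooth-maximum proof of the Sudakov–Fernique inequality in Chatterjee (2005), which Nourdin, Peccati and Viens (2014) extend to non-Gaussian variables. For anti-concentration of Gaussian suprema, see Chernozhukov, Chetverikov and Kato (2015) and Giessing (2023).

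**Structure of the paper.** Section 2 defines the model and the estimator. Section 3 gives the general results, and Section 4 specializes them to the Partially Linear IV Model. Section 5 and the two appendices contain the proofs.

## 2. Set-Up.

### 2.1 General Framework

The data $W_1,\dots,W_N$ are i.i.d. Their law and the dimension $d$ may depend on $N$. The identified set is
$$\mathcal B=\{\Sigma^{-1}\mathbb E\,VY:\ Y_L\le Y\le Y_U\},\qquad \Sigma=\mathbb EA(W,\eta_0),$$
where $V=V(\eta_0)\in\mathbb R^d$ depends on a nuisance function $\eta_0$. Write $\Delta=Y_U-Y_L$. For $q$ in the unit sphere $\mathcal S^{d-1}$, the support function $\sigma(q)=\sup_{b\in\mathcal B}q'b$ equals $\Psi(p(q))$, where
$$p(q)=(\Sigma^{-1})'q,\qquad \Psi(p)=\mathbb E\,[\,p'V\,Y_L+\Delta\,(p'V)_+].$$
Estimation uses a moment function $g$ with nuisance parameter $\xi_0(p)$ such that $\mathbb Eg(W,p,\xi_0(p))=\Psi(p)$.

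### 2.2 Examples

**Example 1 (Partially Linear IV Model).** Let $D\in\mathbb R^d$ be the treatment, $Z\in\mathbb R^d$ the instrument and $X$ the controls. Put $\eta_0(X)=\mathbb E[Z|X]$, $m_0(X)=\mathbb E[D|X]$, $V=Z-\eta_0(X)$ and $E=D-m_0(X)$. Define
$$Y(p)=Y_L+\Delta1\{p'V>0\},\qquad\gamma_0(p,X)=\mathbb E[Y(p)|X].$$
The matrix function and the orthogonal moment are
$$A=(Z-\eta(X))(D-m(X))',\qquad g=p'(Z-\eta(X))\,(Y_L-\gamma(p,X))+\Delta\,\big(p'(Z-\eta(X))\big)_+.$$
Here the nuisance argument of $A$ is the pair $(\eta,m)$, and $\xi=(\eta,\gamma)$. The case $Z=D$ is the Partially Linear Model.

**Example 2 (Gaussian Design).** In Example 1, remove the controls and let $Z=D=V\sim N(0,\Sigma)$, with the eigenvalues of $\Sigma$ in $[1/2,2]$. Let $Y_L=\varepsilon-1$ and $Y_U=\varepsilon+1$, where $\varepsilon\sim N(0,1)$ is independent of $V$. All nuisance functions are zero and are treated as known. Thus $A=VV'$ and $g=p'V\varepsilon+|p'V|$.

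### 2.3 Overview of Main Results

Split the sample into a fixed number $K$ of equal folds. For each observation, $\widehat\eta$ and $\widehat\xi$ denote estimates computed outside its fold. Let $\mathbb E_N$ denote the sample average. Let $[p]$ be the vector $p$ with each coordinate rounded to the nearest multiple of $N^{-2}$.

**Definition 2.1 (Estimator and Bootstrap).** For weights $v_1,\dots,v_N$, let
$$\widehat\Sigma^v=\mathbb E_N\,vA(W,\widehat\eta),\qquad \widehat p^{\,v}(q)=\big[((\widehat\Sigma^v)^{-1})'q\big],\qquad \widehat\sigma^v(q)=\mathbb E_N\,v\,g\big(W,\widehat p^{\,v}(q),\widehat\xi(\widehat p^{\,v}(q))\big).$$
Set $\widehat\sigma^v=0$ if $\widehat\Sigma^v$ is singular. The estimator $\widehat\sigma$ uses $v_i=1$. The bootstrap draw $\widetilde\sigma$ uses $v_i=e_i$. The $e_i$ are i.i.d., independent of the data, and have a fixed bounded law with mean one and variance one.

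Apart from the rounding, $\widehat\sigma$ is Semenova's estimator. Rounding permits $\widehat\xi(p)$ to depend on $p$ in an arbitrary way. The grid is never enumerated. I study the processes
$$S_N=\sqrt N(\widehat\sigma-\sigma),\qquad\widetilde S_N=\sqrt N(\widetilde\sigma-\widehat\sigma).$$

Inference is based on the functionals
$$f_+(x)=\sup_qx(q),\qquad f_-(x)=\sup_q(-x(q)),\qquad f_H(x)=\sup_q|x(q)|.$$
The region $\{b:q'b\le\widehat\sigma(q)+t/\sqrt N\text{ for all }q\}$ contains $\mathcal B$ if and only if $f_-(S_N)\le t$. For a difference of two support functions, $f_H$ is the Hausdorff distance.

## 3. Theoretical Results.

**Notation.** Throughout,
$$L:=d\log N,\qquad d\log^4N=o(N).$$
I write $\mathbb G_N=\sqrt N(\mathbb E_N-\mathbb E)$, and $\mathrm P^e$ for probability given the data. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_k$ is the $L^k(\mathrm P)$ norm. The norms $\|\cdot\|_{\psi_1}$ and $\|\cdot\|_{\psi_2}$ are the sub-exponential and sub-Gaussian norms. For a vector, $\|V\|_{\psi_2}=\sup_{\|u\|=1}\|u'V\|_{\psi_2}$.

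The constants $\Lambda,B,J,\kappa$ below do not depend on $N$ or $d$. Generic positive constants $c,C$ depend only on these, on $K$ and on the law of $e$. Since the data law may vary with $N$, the results are uniform over classes with common constants and rates. Outer probability is used where needed.

### 3.1 Assumptions

**Assumption 3.1 (Identification).** $\|\Sigma\|\le\Lambda$ and $\|\Sigma^{-1}\|\le\Lambda$.

Let $\mathcal P=\{p:(2\Lambda)^{-1}\le\|p\|\le2\Lambda\}$.

**Assumption 3.2 (Smooth Boundary).** $\Psi$ is differentiable away from zero. On $\mathcal P$, its gradient $G$ is $B$-Lipschitz and obeys $\|G\|\le B$.

Call a random function $a(W,t)$ a *$B$-factor* if it is continuous in $t$ and
$$\|a(W,t)\|_{\psi_2}\le B,\qquad\|a(W,t)-a(W,s)\|_{\psi_2}\le B\|t-s\|.$$
Orthogonal moments are typically products of residuals. The next assumption uses this form in place of a bound on an envelope.

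**Assumption 3.3 (Tails).** (1) On $\mathcal P$, $g(W,p,\xi_0(p))$ is a sum of at most $J$ products of two $B$-factors. (2) $A(W,\eta_0)$ is a nonrandom matrix of norm at most $B$ plus at most $J$ terms $V_1V_2'$ with $\|V_1\|_{\psi_2},\|V_2\|_{\psi_2}\le B$.

**Assumption 3.4 (Moment Rates).** With probability $1-o(1)$, the estimates $\widehat\xi$ and $\widehat\eta$ of every fold lie in sets $\Xi_N$ and $\mathcal T_N$. For all $\xi\in\Xi_N$, $\eta\in\mathcal T_N$, $p\in\mathcal P$ and unit vectors $u_1,u_2$, each of
$$\phi=g(W,p,\xi(p))-g(W,p,\xi_0(p)),\qquad\phi=u_1'(A(W,\eta)-A(W,\eta_0))u_2$$
obeys $|\mathbb E\phi|\le\mu_N$, $\|\phi\|_2\le r_N$ and $\|\phi\|_{\psi_1}\le B$. Here $\mu_N=o(1)$ and $r_N=O(1)$.

Let $\beta(q)=\Sigma^{-1}G(p(q))$. The influence function is
$$h(W,q)=g(W,p(q),\xi_0(p(q)))-p(q)'A(W,\eta_0)\beta(q).$$
It has mean zero, because $\Psi$ is positively homogeneous and hence $p'G(p)=\Psi(p)$. Let $\mathbb G$ be the continuous centered Gaussian process with covariance $\Omega(q,s)=\mathbb Eh(W,q)h(W,s)$.

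**Assumption 3.5 (Non-Degeneracy).** For some $\kappa>0$, the kernel $\Omega(q,s)-\kappa^2q's$ is positive semidefinite.

In the point-identified case, this says that the asymptotic covariance matrix has eigenvalues at least $\kappa^2$. In Example 1, it follows from a lower bound on a residual variance of $Y_L$.

### 3.2 Results

The approximation errors are governed by
$$\rho_N=\frac{d\log^2N}{\sqrt N}+r_N\sqrt{d\log N}+\sqrt N\mu_N.$$

**Theorem 1 (Support Function Process in Growing Dimension).** *Suppose Assumptions 3.1–3.5 hold.*

*(a) $\sup_q|S_N(q)-\mathbb G_Nh(W,q)|=O_P(\rho_N)$.*

*(b) Let $\delta_N/(\rho_N+\sqrt{\rho_N})\to\infty$. Uniformly over all functions $l,u:\mathcal S^{d-1}\to[-\infty,\infty]$,*
$$\mathrm P(l+\delta_N\le\mathbb G\le u-\delta_N)-o(1)\le\mathrm P(l\le S_N\le u)\le\mathrm P(l-\delta_N\le\mathbb G\le u+\delta_N)+o(1).$$

*(c) If $\rho_N\to0$, then for $f\in\{f_+,f_-,f_H\}$,*
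$$\sup_t|\mathrm P(f(S_N)\le t)-\mathrm P(f(\mathbb G)\le t)|\to0.$$

The inequalities inside the probabilities in (b) hold in all directions at once. This statement takes the place of weak convergence, since the index set now changes with $N$.

**Theorem 2 (Bootstrap Process in Growing Dimension).** *Under the same assumptions,*
$$\sup_q|\widetilde S_N(q)-\mathbb G_N[(e-1)h(W,q)]|=O_P(\rho_N).$$
*Parts (b) and (c) of Theorem 1 hold for $\widetilde S_N$ under $\mathrm P^e$, with errors $o_P(1)$.*

**Corollary 1 (Confidence Regions).** *Suppose Assumptions 3.1–3.5 hold. Fix $\alpha\in(0,1)$ and $f\in\{f_+,f_-,f_H\}$. Let $\widehat c$ be the $(1-\alpha)$-quantile of $f(\widetilde S_N)$ under $\mathrm P^e$.*

*(a) If $\rho_N\to0$, then $\mathrm P(f(S_N)\le\widehat c)\to1-\alpha$.*

*(b) If $d\to\infty$ and $\rho_N=o(\sqrt d)$, then $f(S_N)/\widehat c\to_P1$. Moreover, $c\sqrt d\le\widehat c\le C\sqrt d$ with probability $1-o(1)$.*

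Thus, in case (b), any fixed proportional enlargement of $\widehat c$ gives coverage tending to one. Any fixed proportional reduction gives coverage tending to zero. The condition $\rho_N=o(\sqrt d)$ asks only that $r_N^2\log N\to0$ and $\mu_N=o(\sqrt{d/N})$.

**Theorem 3 (Sharpness).** *Let $d\to\infty$.*

*(a) In Example 2, every estimator $\check\sigma$ obeys*
$$\sup_\Sigma\mathrm P_\Sigma\Big(\sup_q\big|\sqrt N(\check\sigma(q)-\sigma(q))-\mathbb G_Nh(W,q)\big|>\frac d{40\sqrt N}\Big)\to1.$$

*(b) In Example 2 with $\Sigma=I$, for any nonrandom direction $q$, $\mathbb G(q)\sim N(0,2-2/\pi)$ and*
$$S_N(q)-b_N\Rightarrow N(0,2-2/\pi),\qquad b_N=\sqrt{\frac{2N}\pi}\Big(\frac1{\sqrt{1-d/N}}-1\Big)\ge\frac d{\sqrt{2\pi N}}.$$

*(c) If $\liminf d/\sqrt N>0$, there is a model obeying Assumptions 3.1–3.5 with $\mu_N=r_N=0$ in which the conclusion of Theorem 1(c) fails for $f_-$.*

Part (a) shows that no bias correction can improve the first term of $\rho_N$ by more than logarithms. The bias in (b) is caused by the brackets, since least squares with an observed outcome is unbiased in this design.

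**Remark 1 (Scope).** A factor $\log^2N$ separates Theorems 1 and 3. Theorem 3 does not assert that the bootstrap fails beyond $\sqrt N$. For fixed $d$, my assumptions and Semenova's are not nested. I drop her entropy condition on the fitted moments. She allows polynomial tails and moments that are not Lipschitz in $p$, as in her Average Partial Derivative example, which I do not cover.

## 4. Partially Linear IV Model

### 4.1 The First Stage

**Assumption 4.1 (Directional Rates).** With probability $1-o(1)$, in every fold and for all unit $u$ and $p\in\mathcal P$, the functions
$$u'(\widehat\eta-\eta_0)(X),\qquad u'(\widehat m-m_0)(X),\qquad(\widehat\gamma-\gamma_0)(p,X)$$
have $\psi_2$ norms at most $B$. Their $L^2$ norms are at most $\eta_N$, $m_N$ and $\gamma_N$, respectively. Also, $s_N:=\eta_N+m_N+\gamma_N=o(1)$.

The rate $\eta_N$ concerns one direction at a time. It can be much smaller than the rate of $(\mathbb E\|\widehat\eta(X)-\eta_0(X)\|^2)^{1/2}$ used in fixed dimension. For least squares with $k=o(N)$ standard Gaussian controls and independent standard Gaussian errors, the two rates are $\sqrt{(k+d)/N}$ and $\sqrt{kd/N}$.

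### 4.2 Results

**Assumption 4.2 (Regularity Conditions).**

1. $\mathbb EY_L^2<\infty$ and $\Delta\le B$. The $\psi_2$ norms of $V$, $E$ and $Y_L-\mathbb E[Y_L|X]$ are at most $B$.
2. Almost surely, $\mathbb E[(1+(u'V)^2)1\{|q'V|\le t\}\,|\,X]\le Bt$ for all unit $u,q$ and all $t>0$.
3. $\mathbb E[VV'\operatorname{Var}(Y_L|Z,D,X,\Delta)]\succeq I/B$.

Condition 2 is a dimension-free margin condition. It holds if $V$ is Gaussian given $X$, with covariance eigenvalues bounded above and away from zero. More generally, it holds if all two-dimensional orthogonal projections of $V$ have conditional densities below $Ce^{-c\|x\|}$.

**Corollary 2 (Partially Linear IV Model with Many Treatments).** *In Example 1, Assumptions 3.1, 4.1 and 4.2 imply Assumptions 3.2–3.5, with possibly different constants, and*
$$\rho_N\le C\Big(\frac{d\log^2N}{\sqrt N}+s_N\sqrt d\,\log N+\sqrt N\,\eta_Ns_N\Big).$$
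*In particular:*

*(a) If $d\log^2N=o(\sqrt N)$ and $s_N=o(N^{-1/4})$, then $\rho_N\to0$ and bootstrap coverage is asymptotically exact.*

*(b) If $d\to\infty$ and $s_N=o((d/N)^{1/4})$, then Corollary 1(b) applies.*

## 5. Proofs

**Notation for the linear expansion.** Write $g_0(p)=g(W,p,\xi_0(p))$, $A_0=A(W,\eta_0)$ and $h(q)=h(W,q)$. The maps $p(q)$ and $\beta(q)$ are bounded and Lipschitz. Hence $h$ is a sum of at most $2J+1$ products of two $C$-factors. Since $\|ab\|_{\psi_1}\le\|a\|_{\psi_2}\|b\|_{\psi_2}$,
$$\|g_0(p_1)-g_0(p_2)\|_{\psi_1}\le C\|p_1-p_2\|,\qquad\|h(q)\|_{\psi_1}\le C,\qquad\|h(q)-h(s)\|_{\psi_1}\le C\|q-s\|.\tag{5.1}$$
Let $\mathcal P_N=\mathcal P\cap N^{-2}\mathbb Z^d$. Then $\log|\mathcal P_N|\le CL$. Also, $\|[p]-p\|\le1/N$. Throughout, $N$ is large.

**Notation for the Gaussian approximation.** Let $\mathcal Q$ be a maximal $1/N$-separated subset of the sphere, so that $\log|\mathcal Q|\le CL$. Let $q^\circ$ be a nearest point to $q$ in $\mathcal Q$. With $\mathbf e_q$ the coordinate vectors of $\mathbb R^{\mathcal Q}$, put
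$$\mathcal Z=\{\mathbf e_q\}\cup\{(\mathbf e_q-\mathbf e_s)/\|q-s\|:q\ne s\}.$$
For a symmetric matrix $R$ indexed by $\mathcal Q$, define
$$|R|=\max_{z\in\mathcal Z}|z'Rz|,\qquad R[q,s]=R_{qq}+R_{ss}-2R_{qs},\qquad\operatorname{inc}(R)=\max_{q,s}R[q,s]\ge0.$$
Every entry of $R$ is at most $3|R|$ in absolute value.

Let $\mathcal F(b)$ consist of the $C^2$ functions $F:\mathbb R^{\mathcal Q}\to[0,1]$ with bounded first and second derivatives such that
$$\operatorname{tr}(\nabla^2F(x)R)\le b\,\big(|R|+L\operatorname{inc}(R)\big)\quad\text{for all }x\text{ and all symmetric }R.\tag{5.2}$$
This class is closed under averaging of translates. If $F\in\mathcal F(b)$, then $F(\lambda\,\cdot)\in\mathcal F(\lambda^2b)$. Finally, let $\theta_N=\sqrt{L/N}\log N$, and note that $\theta_N\sqrt d\le\rho_N$.

### 5.1 Proof of the linear expansions in Theorems 1 and 2

Take $v=1$ or $v=e$. Abbreviate $p=p(q)$ and $\widehat p=\widehat p^{\,v}(q)$. All remainders are uniform in $q$.

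**Step 1. First stage.** Fix a fold, condition on the observations outside it, and suppose that its estimates lie in $\Xi_N$ and $\mathcal T_N$. Apply Lemma A.1 to the functions $v\phi$ from Assumption 3.4. Let their indices range over $\mathcal P_N$ and over pairs from a $1/4$-net of the sphere. This net has at most $9^d$ points, and an operator norm is at most twice the maximum of the bilinear form over it. Summing over the folds gives
$$\max_{p_1\in\mathcal P_N}\big|\mathbb E_Nv\big(g(W,p_1,\widehat\xi(p_1))-g_0(p_1)\big)\big|+\|\widehat\Sigma^v-\mathbb E_NvA_0\|=O_P(\rho_N/\sqrt N).\tag{5.3}$$

**Step 2. Matrix inverse.** Put $\tau_N=\sqrt{L/N}+\mu_N$. Then
$$\rho_N/\sqrt N=O(\tau_N)=o(1),\qquad\sqrt N\tau_N^2+\sqrt L\,\tau_N\le C\rho_N.$$
Lemma A.1 on the same net gives $\|\mathbb E_NvA_0-\Sigma\|=O_P(\tau_N)$. By (5.3), the same bound holds for $\|\widehat\Sigma^v-\Sigma\|$. Expanding the inverse and using $1/N\le\tau_N^2$,
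$$\widehat p-p=-(\Sigma^{-1})'(\widehat\Sigma^v-\Sigma)'p+O_P(\tau_N^2)=O_P(\tau_N).$$
With probability $1-o(1)$, all segments from $p$ to $\widehat p$ lie in $\mathcal P$. Assumption 3.2 and (5.3) then give
$$\Psi(\widehat p)-\Psi(p)=-p'(\mathbb E_NvA_0-\Sigma)\beta(q)+O_P(\rho_N/\sqrt N).\tag{5.4}$$

**Step 3. Equicontinuity.** Apply Lemma A.1 to $v(g_0(p_1)-g_0(p_2))/\|p_1-p_2\|$ for distinct $p_1,p_2\in\mathcal P_N$. By (5.1),
$$\mathbb G_Nv\big(g_0(\widehat p)-g_0([p])\big)=O_P(\tau_N\sqrt L).$$
By Lemma A.2, replacing $[p]$ with $p$ costs $O_P(L/\sqrt N)$. Therefore
$$\mathbb G_Nv\big(g_0(\widehat p)-g_0(p)\big)=O_P(\rho_N).\tag{5.5}$$

**Step 4. Conclusion.** Combine (5.3)–(5.5) with $p'\Sigma\beta(q)=\sigma(q)$ to obtain
$$\widehat\sigma^v(q)=\sigma(q)+\mathbb E_Nvh(q)+O_P(\rho_N/\sqrt N).$$
The case $v=1$ is Theorem 1(a). Subtracting it from the case $v=e$ gives the expansion in Theorem 2. ∎

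### 5.2 Proof of the Gaussian approximations in Theorems 1 and 2

**Step 1. Truncation.** Clip each factor of $h$ to $[-C\sqrt{\log N},C\sqrt{\log N}]$, and call the resulting function $\bar h$. Let $U(q)=\bar h(q)-\mathbb E\bar h(q)$ for $q\in\mathcal Q$, and let $\Gamma=\mathbb EUU'$.

Clipping is a contraction, and $|a_1b_1-a_2b_2|\le|a_1-a_2||b_1|+|a_2||b_1-b_2|$. These facts give the first two of the bounds
$$\|z'U\|_{\psi_1}\le C,\qquad\|z'U\|_{\psi_2}\le C\sqrt{\log N}\quad(z\in\mathcal Z),\qquad\Gamma[q,s]\ge c_0\|q-s\|^2.\tag{5.6}$$
For the third, choose the clipping constant so that $\mathrm P(\bar h(q)\ne h(q))\le N^{-8}$. Hölder's inequality gives $\|U(q)-h(q)\|_2\le CN^{-2}$. Distinct points of $\mathcal Q$ are at least $1/N$ apart, so Assumption 3.5 yields
$$\Gamma[q,s]^{1/2}\ge\kappa\|q-s\|-CN^{-2}\ge\kappa\|q-s\|/2.$$

**Step 2. Reduction to the net.** Put $\mathbb U_N=N^{-1/2}\sum_iU_i$ and $\widetilde{\mathbb U}_N=N^{-1/2}\sum_i(e_i-1)U_i$. Use the linear expansions, Lemma A.2 for $h$, and Lemma A.1 for $U-h$. They give
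$$\sup_q|S_N(q)-\mathbb U_N(q^\circ)|+\sup_q|\widetilde S_N(q)-\widetilde{\mathbb U}_N(q^\circ)|=O_P(\rho_N).\tag{5.7}$$
Construct $\mathbb H\sim N(0,\Gamma)$ so that $(\mathbb H,\mathbb G)$ is jointly Gaussian with the covariance of $(U,h)$. Then $\mathbb E\max_{\mathcal Q}|\mathbb H-\mathbb G|\le C\sqrt LN^{-2}$. If $|\lambda-1|\le C\theta_N$, Lemmas A.2 and A.5 give
$$\mathbb E\sup_q|\mathbb G(q)-\sqrt\lambda\,\mathbb H(q^\circ)|\le C(L/N+\theta_N\sqrt d)\le C\rho_N.\tag{5.8}$$

**Step 3. Smoothing.** Fix $l,u\in\mathbb R^{\mathcal Q}$. Let $\delta=\delta_N/4$ and $\nu=\log|\mathcal Q|/\delta$. Define
$$m_1(x)=\nu^{-1}\log\sum_qe^{\nu(x_q-u_q)},\qquad m_2(x)=\nu^{-1}\log\sum_qe^{\nu(l_q-x_q)}.$$
Each exceeds the corresponding maximum by an amount in $[0,\delta]$. Take a fixed smooth nondecreasing $\varphi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Put
$$F=1-(1-\varphi(m_1/\delta))(1-\varphi(m_2/\delta)).$$
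Then
$$1\{x\notin[l-2\delta,u+2\delta]\}\le F(x)\le1\{x\notin[l,u]\}.\tag{5.9}$$

For each $j$, $\nabla m_j=\pm\pi$ for a probability vector $\pi$, and $\nabla^2m_j=\nu(\operatorname{diag}\pi-\pi\pi')$. Hence
$$\operatorname{tr}(\nabla^2m_jR)=\frac\nu2\sum_{q,s}\pi_q\pi_sR[q,s]\le\frac\nu2\operatorname{inc}(R),\qquad|\nabla m_j'R\nabla m_k|\le3|R|.$$
As a function of $(m_1,m_2)$, $F$ has first derivatives in $[0,C/\delta]$ and second derivatives bounded by $C/\delta^2$. The chain rule gives $F\in\mathcal F(C/\delta^2)$.

**Step 4. Conclusion.** Lemma A.4 and (5.9) give, for all $l,u$,
$$\mathrm P(l\le\mathbb U_N\le u)\le\mathrm P(l-2\delta\le\sqrt{\lambda^-}\,\mathbb H\le u+2\delta)+C\theta_N/\delta^2+2/N,$$
$$\mathrm P(l\le\mathbb U_N\le u)\ge\mathrm P(l+2\delta\le\sqrt{\lambda^+}\,\mathbb H\le u-2\delta)-C\theta_N/\delta^2-2/N.$$
The errors tend to zero because $\theta_N\le\rho_N=o(\delta^2)$. Infinite entries of $l$ and $u$ follow by taking limits.

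A band on the sphere for the function $q\mapsto x(q^\circ)$ is a band on $\mathcal Q$ for $x$: take the supremum of $l$ and the infimum of $u$ over each cell. By (5.7) and (5.8), passing from $\mathbb U_N$ to $S_N$ and from $\sqrt{\lambda^\pm}\,\mathbb H$ to $\mathbb G$ each costs a further $\delta$ in width and $o(1)$ in probability. This proves Theorem 1(b).

For the bootstrap, use Lemma A.3 with $n=N$ and $w_i=e_i-1$. Its error $CQ_N/\delta^2+1/N$ is $o_P(1)$ and does not depend on the band. By Markov's inequality, the event that the left side of (5.7) exceeds $\delta$ has $\mathrm P^e$-probability $o_P(1)$. The same argument therefore applies.

Finally, each event $\{f(x)\le t\}$ is a band. If $\rho_N\to0$, take $\delta_N=\rho_N^{1/4}$ and apply Lemma A.5. This proves (c) for both processes. ∎

### 5.3 Proof of Corollary 1

(a) By Lemma A.5, $f(\mathbb G)$ has a continuous distribution function. Fix a small $\epsilon>0$. By Theorem 2, $\widehat c$ lies between its quantiles of orders $1-\alpha\pm\epsilon$ with probability $1-o(1)$. Apply Theorem 1(c) and let $\epsilon\downarrow0$.

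(b) Choose an admissible $\delta_N=o(\sqrt d)$. By Lemma A.5, $f(\mathbb G)=\mathbb Ef_+(\mathbb G)+O_P(1)$, and this mean lies in $[c\sqrt d,C\sqrt d]$. The band approximations show that both $f(S_N)$ and $\widehat c$ equal $\mathbb Ef_+(\mathbb G)+o_P(\sqrt d)$. ∎

### 5.4 Proof of Theorem 3

**Step 1. Part (a): reduction.** Let $\Theta=\Sigma^{-1}$ and $\bar m=\mathbb E_NV\varepsilon$. The function $\sigma$ is even and $\beta$ is odd. Thus the odd part of $q\mapsto\sigma(q)+\mathbb E_Nh(q)$ is $q'\Theta\bar m$.

If the event in (a) fails, $q'\Theta\bar m$ is uniformly within $d/(40N)$ of the odd part of $\check\sigma$. The vector $\Theta\bar m$ then belongs to a set of diameter at most $d/(20N)$ that depends only on the data.

Give $\Theta$ the Wishart prior with $N$ degrees of freedom and scale $I/N$. Since $d=o(N)$, its eigenvalues lie in $[1/2,2]$ with probability $1-o(1)$. It therefore suffices to show that the largest posterior probability of a ball of radius $d/(20N)$ is $o_P(1)$.

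**Step 2. Part (a): the posterior.** With probability $1-o(1)$, $\|\mathbb E_NVV'\|\le3$ and $\|\bar m\|^2\ge d/(4N)$. The second bound holds because $\bar m\sim N(0,\Sigma\,\mathbb E_N\varepsilon^2/N)$ given $\Sigma$ and the $\varepsilon_i$. Fix such data.

By conjugacy, the posterior law of $\Theta$ is that of $N^{-1}S^{1/2}H'HS^{1/2}$. Here $S=(I+\mathbb E_NVV')^{-1}\succeq I/4$, and $H$ is a $2N\times d$ standard Gaussian matrix. Put $w=S^{1/2}\bar m$. With probability $1-o(1)$,
$$\|Hw\|\ge\sqrt N\|w\|\ge\sqrt d/4.$$
Given $Hw$, the projection of $H'Hw$ on $w^\perp$ is $\|Hw\|\zeta$, where $\zeta$ is standard Gaussian in $w^\perp$. By Anderson's inequality, $\zeta$ falls in any given ball of radius $\sqrt d/2$ with probability at most $\mathrm P(\chi^2_{d-1}\le d/4)=o(1)$. Hence, for any $x\in\mathbb R^d$,
$$\|\Theta\bar m-x\|\ge\frac1{2N}\cdot\frac{\sqrt d}4\cdot\frac{\sqrt d}2=\frac d{16N}$$
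with posterior probability $1-o(1)$, where the $o(1)$ does not depend on $x$. This proves (a).

**Step 3. Part (b).** In this step and the next, $\mathbb E_Ng$ is Lipschitz in $p$ with constant $O_P(1)$. Rounding thus changes $S_N$ by $O_P(N^{-1/2})$, and I ignore it. Put $\sigma_0=\sqrt{2/\pi}$, so that $\sigma\equiv\sigma_0$ and $\beta(q)=\sigma_0q$. The function $h(q)=q'V\varepsilon+|q'V|-\sigma_0(q'V)^2$ has variance $2-2/\pi$.

Let $\mathbf V$ be the $N\times d$ design matrix, and let $y=\mathbf V(\mathbf V'\mathbf V)^{-1}q$. Then $\widehat\sigma(q)=\sum_i(y_i\varepsilon_i+|y_i|)$. The law of $y$ is rotation invariant, and $\|y\|^{-2}\sim\chi^2_{N-d+1}$. Therefore
$$\widehat\sigma(q)\overset d=\sqrt{\frac N{\chi^2_{N-d+1}}}\left(\frac{\zeta_0}{\sqrt N}+\frac{N^{-1}\sum_{i=1}^N|\zeta_i|}{(N^{-1}\sum_{i=1}^N\zeta_i^2)^{1/2}}\right),$$
where $\zeta_0,\dots,\zeta_N$ are independent standard normals, independent of the chi-square variable.

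Apply the delta method around $\sigma_0(1-d/N)^{-1/2}$. The chi-square variable, $\zeta_0$ and the ratio contribute variances $1/\pi$, $1$ and $1-3/\pi$. Their sum is $2-2/\pi$.

**Step 4. Part (c).** Keep $V$, $Y_L$, $Y_U$ and $g$ as in (b). Consider two models. Model I has $A=I$. Model II has $A=I+\zeta_1\zeta_2'-\zeta_2\zeta_1'$, where $\zeta_1,\zeta_2\sim N(0,I_d)$ are observed and independent of each other and of $(V,\varepsilon)$.

Both models have $\Sigma=I$ and the same influence function $q'V\varepsilon+|q'V|-\sigma_0$. Assumptions 3.1–3.4 are immediate. Assumption 3.5 holds with $\kappa=1$, because $q'V\varepsilon$ is uncorrelated with all functions of $V$. Let $T_{\rm I}$ and $T_{\rm II}$ be the values of $f_-(S_N)$ in the two models, computed from the same $(V_i,\varepsilon_i)$.

Let $u$ minimize $\widehat\Psi=\mathbb E_Ng$ over the sphere. Then $T_{\rm I}=\sqrt N(\sigma_0-\widehat\Psi(u))$. Corollary 1(b) gives $T_{\rm I}=O_P(\sqrt d)$, so $\widehat\Psi(u)\to_P\sigma_0$.

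In Model II, $\widehat\Sigma=I+M$, where $M$ is antisymmetric and independent of $u$. Take $q$ proportional to $(I+M)'u$. Then $\widehat p(q)=u/(1+\|Mu\|^2)^{1/2}$. Homogeneity of $\widehat\Psi$ gives
$$T_{\rm II}\ge T_{\rm I}+\sqrt N\,\widehat\Psi(u)\big(1-(1+\|Mu\|^2)^{-1/2}\big).$$
By rotation invariance, $\|Mu\|$ has the law of the norm of the first column of $M$. Given the first coordinates of the $\zeta$'s, the $d-1$ off-diagonal entries of this column are i.i.d. centered normals with variance $(2+o_P(1))/N$. Thus
$$T_{\rm II}\ge T_{\rm I}+(\sigma_0+o_P(1))\,d/\sqrt N.$$

For some fixed $a>0$, therefore, $T_{\rm II}\ge T_{\rm I}+a$ with probability $1-o(1)$. If the conclusion of Theorem 1(c) held in both models, then $\sup_t\mathrm P(t-a<f_-(\mathbb G)\le t)$ would tend to zero. By Chebyshev's inequality, this contradicts $\operatorname{Var}f_-(\mathbb G)\le C$. ∎

## Appendix A: Technical Lemmas

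I use Bernstein's inequality in the following form (Boucheron, Lugosi and Massart, 2013, Theorem 2.10). Suppose $\mathbb E|\phi|^k\le k!\,s^2b^{k-2}/2$ for all $k\ge2$. Then the average of $n$ i.i.d. copies of $\phi$ differs from $\mathbb E\phi$ by more than $s\sqrt{2x/n}+bx/n$ with probability at most $2e^{-x}$.

**Lemma A.1 (Maximal Inequality).** *Consider at most $e^{CL}$ functions $\phi$ with $\|\phi\|_2\le r$ and $\|\phi\|_{\psi_1}\le C$. For $N/K\le n\le N$,*
$$\mathbb E\max_\phi|\mathbb G_n\phi|\le C\big(r\sqrt L+L\log N/\sqrt N\big).$$

*Proof.* Choose $T=C\log N$ so that $\mathrm P(|\phi|>T)\le N^{-2}$. By Cauchy–Schwarz, $\mathbb E|\phi|^k\le T^{k-2}r^2+k!\,C^k/N$. Bernstein's inequality applies with $s^2=C(r^2+1/N)$ and $b=C\log N$. Take a union bound and integrate the tail. ∎

**Lemma A.2 (Oscillation).** *Let $\phi(t)$ be a process with continuous paths on a subset of a ball of radius $C$ in $\mathbb R^d$. Suppose $\|\phi(t)-\phi(s)\|_{\psi_1}\le C\|t-s\|$. Then*
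$$\mathbb E\sup_{\|t-s\|\le1/N}|\phi(t)-\phi(s)|\le\frac{CL}N,\qquad\mathbb E\sup_{\|t-s\|\le1/N}|\mathbb G_N(\phi(t)-\phi(s))|\le\frac{CL}{\sqrt N}.$$

*Proof.* The $\epsilon$-packing number of the index set is at most $(C/\epsilon)^d$. The chaining inequality of van der Vaart and Wellner (1996, Theorem 2.2.4) bounds the first expectation by
$$C\int_0^{1/N}d\log(C/\epsilon)\,\mathrm d\epsilon+CN^{-1}d\log(CN)\le CL/N.$$
The second expectation is at most $2\sqrt N$ times the first. ∎

In the next two lemmas, $U_1,U_2,\dots$ are i.i.d. centered vectors in $\mathbb R^{\mathcal Q}$ with covariance $\Gamma$ that obey (5.6), and $\mathbb H\sim N(0,\Gamma)$. Each statement with $\pm$ holds for both choices of sign.

**Lemma A.3 (Comparison for Multiplier Sums).** *Let $w_i$ be i.i.d., bounded by $C$, with mean zero and variance one. For each $n\ge N$, there are numbers $\lambda_n^\pm$ and a function $Q_n=Q_n(U_1,\dots,U_n)\ge0$ with $|\lambda_n^\pm-1|+\mathbb EQ_n\le C\theta_N$ such that, for all $b$ and $F\in\mathcal F(b)$,*
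$$\pm\Big(\mathbb E_wF\Big(n^{-1/2}\sum_{i\le n}w_iU_i\Big)-\mathbb EF\big(\sqrt{\lambda_n^\pm}\,\mathbb H\big)\Big)\le bQ_n+1/n.$$
*Here $\mathbb E_w$ holds the $U_i$ fixed.*

*Proof.* **Step 1. Embedding.** By Skorokhod's embedding (see Obłój, 2004), write $w_i=\omega_i(T_i)$. Here $\omega_i$ is a Brownian motion, and $T_i$ is its exit time from an independent random subinterval of $[-C,C]$. These objects are i.i.d. and independent of the $U_i$, and $\mathbb E_w$ integrates over them.

The function $a(t)=\mathrm P(T_i>t)$ is continuous, integrates to $\mathbb Ew_i^2=1$, and is at most $Ce^{-ct}$. Choose $t_n=C\log n$ so that $a(t_n)\le n^{-2}$ and $\int_{t_n}^\infty a\le1/n$. Given the $U_i$, the process
$$M_t=n^{-1/2}\sum_iU_i\,\omega_i(t\wedge T_i)$$
is a martingale with $\mathrm d\langle M\rangle_t=\Gamma_t\,\mathrm dt$, where $\Gamma_t=n^{-1}\sum_i1\{T_i>t\}U_iU_i'$. With conditional probability at least $1-1/n$, $M_{t_n}$ equals the multiplier sum.

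**Step 2. Concentration of $\Gamma_t$.** Put $\Delta_t=|\Gamma_t-a(t)\Gamma|$. For $z\in\mathcal Z$ and $k\ge2$, Cauchy–Schwarz and (5.6) give
$$\mathbb E(z'U)^{2k}\le\big(\mathbb E(z'U)^8\big)^{1/2}\big(\mathbb E(z'U)^{4(k-2)}\big)^{1/2}\le C\,k!\,(C\log N)^{k-2}.$$
Apply Bernstein's inequality and a union bound over $\mathcal Z$, noting that $L\log^2N\le n$. With $\epsilon=C\sqrt{L/n}$, this gives $\mathrm P(\Delta_t>x\epsilon)\le e^{-xL}$ for each $t$ and all $x\ge1$. Hence
$$\mathbb E(\Delta_t-\epsilon)_+\le\epsilon/L,\qquad\mathbb E\Delta_t\le2\epsilon.\tag{A.1}$$

**Step 3. Ordering the increments.** Define
$$a_\pm(t)=(a(t)\pm\epsilon/c_0)_+,\qquad\lambda_n^\pm=\int_0^{t_n}a_\pm(t)\,\mathrm dt,\qquad R_t=\pm(\Gamma_t-a_\pm(t)\Gamma).$$
Since $|\Gamma|\le C$, we have $|R_t|\le\Delta_t+C\epsilon$. If $a(t)\pm\epsilon/c_0\ge0$, then (5.6) gives
$$R_t[q,s]\le\Delta_t\|q-s\|^2-(\epsilon/c_0)\Gamma[q,s]\le(\Delta_t-\epsilon)\|q-s\|^2.$$
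Otherwise $R_t=-\Gamma_t$ and $R_t[q,s]\le0$. In both cases, $\operatorname{inc}(R_t)\le4(\Delta_t-\epsilon)_+$.

**Step 4. Interpolation.** Let
$$F_t(x)=\mathbb EF\Big(x+\Big(\int_t^{t_n}a_\pm\Big)^{1/2}\mathbb H\Big).$$
Then $F_t\in\mathcal F(b)$ and $\partial_tF_t=-\tfrac12a_\pm(t)\operatorname{tr}(\nabla^2F_t\,\Gamma)$. Itô's formula and (5.2) give
$$\pm\big(\mathbb E_wF(M_{t_n})-F_0(0)\big)=\frac12\int_0^{t_n}\mathbb E_w\operatorname{tr}\big(\nabla^2F_t(M_t)R_t\big)\,\mathrm dt\le bQ_n,$$
where
$$Q_n=\int_0^{t_n}\mathbb E_w\big[\Delta_t+C\epsilon+4L(\Delta_t-\epsilon)_+\big]\,\mathrm dt.$$
By (A.1), $\mathbb EQ_n\le Ct_n\epsilon$. Also, $|\lambda_n^\pm-1|\le1/n+t_n\epsilon/c_0$. Both bounds are at most $C\theta_N$, since $n^{-1/2}\log n$ is decreasing for $n\ge N$. Replacing $M_{t_n}$ with the multiplier sum costs at most $1/n$. ∎

**Lemma A.4 (Comparison for Sums).** *Let $\mathbb U_n=n^{-1/2}\sum_{i\le n}U_i$. There are numbers $\lambda^\pm$ with $|\lambda^\pm-1|\le C\theta_N$ such that, for all $b$ and $F\in\mathcal F(b)$,*
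$$\pm\big(\mathbb EF(\mathbb U_N)-\mathbb EF(\sqrt{\lambda^\pm}\,\mathbb H)\big)\le Cb\theta_N+2/N.$$

*Proof.* Fix $n\ge N$ and put $U_i^*=(U_i-U_{n+i})/\sqrt2$. These vectors have covariance $\Gamma$ and obey (5.6). Swap each pair $(U_i,U_{n+i})$ independently with probability $1/2$. This preserves the joint law and leaves $\mathbb U_{2n}$ unchanged. Hence, with independent random signs $w_i$,
$$\mathbb U_n\overset d=2^{-1/2}\Big(\mathbb U_{2n}+n^{-1/2}\sum_{i\le n}w_iU_i^*\Big).$$
Condition on $U_1,\dots,U_{2n}$ and apply Lemma A.3 to $x\mapsto F(2^{-1/2}(\mathbb U_{2n}+x))$. Taking expectations,
$$\pm\big(\mathbb EF(\mathbb U_n)-\mathbb EF^{(1)}(\mathbb U_{2n})\big)\le Cb\theta_N+1/n,$$
where $F^{(1)}(x)=\mathbb EF\big(2^{-1/2}(x+\sqrt{\lambda_n^\pm}\,\mathbb H)\big)$ belongs to $\mathcal F(b/2)$.

Iterate with $n=N,2N,4N,\dots$. The errors sum to at most $2Cb\theta_N+2/N$. After $k$ steps, the second expectation is
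$$\mathbb EF\Big(2^{-k/2}\mathbb U_{2^kN}+\Big(\sum_{j<k}2^{-j-1}\lambda^\pm_{2^jN}\Big)^{1/2}\mathbb H\Big),$$
with $\mathbb H$ independent of the $U_i$. The first summand tends to zero in $L^2$ as $k\to\infty$. The claim follows with $\lambda^\pm=\sum_{j\ge0}2^{-j-1}\lambda^\pm_{2^jN}$. ∎

**Lemma A.5 (Dimension-Free Anti-Concentration).** *The variable $T=\sup_q\mathbb G(q)$ obeys $c\sqrt d\le\mathbb ET\le C\sqrt d$ and $\operatorname{Var}T\le C$. Also, $\mathbb Ef_H(\mathbb G)\le C\sqrt d$. For $f\in\{f_+,f_-,f_H\}$ and $0<\delta\le1$,*
$$\sup_t\mathrm P(t\le f(\mathbb G)\le t+\delta)\le C\delta^{2/5}.$$

*Proof.* I use two standard facts about centered Gaussian processes. The variance of the supremum is at most the largest pointwise variance. Larger increment variances give a larger expected supremum (Sudakov–Fernique). Since $f_-(\mathbb G)\overset d=T$ and $f_H=\max(f_+,f_-)$, it suffices to treat $T$.

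**Step 1. Moments.** By (5.1), $\operatorname{Var}T\le C$ and $\mathbb E(\mathbb G(q)-\mathbb G(s))^2\le C_1\|q-s\|^2$. Comparison with a linear Gaussian process gives $\mathbb ET\le C\sqrt d$.

By Assumption 3.5, we may write $\mathbb G(q)=\mathbb G^*(q)+\kappa q'\zeta$. Here $\mathbb G^*$ is a centered Gaussian process and $\zeta\sim N(0,I_d)$ is independent of it. Taking $q=\zeta/\|\zeta\|$ gives $\mathbb ET\ge\kappa\mathbb E\|\zeta\|\ge\kappa\sqrt d/2$.

**Step 2. Large $d$.** Let $T^*=\sup_q\mathbb G^*(q)$. The increment variances of $\mathbb G^*$ are at most $1-\kappa^2/C_1$ times those of $\mathbb G$. Hence $\mathbb ET^*\le(1-\kappa^2/C_1)^{1/2}\,\mathbb ET$. It follows that $\mathbb E(T-T^*)\ge2c_1\sqrt d$ for a constant $c_1>0$. By Chebyshev's inequality, the event
$$\mathcal E=\{T-T^*\ge c_1\sqrt d,\ \|\zeta\|\le2\sqrt d\}$$
has probability at least $1-C/d$.

Condition on $\mathbb G^*$ and $\zeta/\|\zeta\|$. Then $T=T(r)$ is a convex function of $r=\|\zeta\|$, with $T(0)=T^*$. If $\mathcal E$ holds at $r_1$ and $r_2>r_1$, then
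$$\frac{T(r_2)-T(r_1)}{r_2-r_1}\ge\frac{T(r_1)-T(0)}{r_1}\ge\frac{c_1}2.$$
So the radii at which both $\mathcal E$ and $T\in[t,t+\delta]$ hold form a set of diameter at most $2\delta/c_1$. The density of $\|\zeta\|$ is bounded uniformly in $d$. Thus
$$\mathrm P(t\le T\le t+\delta)\le C\delta+C/d.\tag{A.2}$$

**Step 3. Small $d$.** Every maximizer $q^*$ has a coordinate with $|q_j^*|\ge d^{-1/2}$. Fix $j$ and a sign, and condition on $\mathbb G^*$ and the coordinates of $\zeta$ other than $\zeta_j$. Suppose some maximizer has such a $j$th coordinate with that sign. Then moving $\zeta_j$ by $x>0$ in that direction raises $T$ by at least $\kappa x/\sqrt d$.

The values of $\zeta_j$ at which this happens and $T\in[t,t+\delta]$ therefore form a set of diameter at most $\delta\sqrt d/\kappa$. A union bound over the $2d$ choices gives
$$\mathrm P(t\le T\le t+\delta)\le Cd^{3/2}\delta.\tag{A.3}$$
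Use (A.2) if $d\ge\delta^{-2/5}$ and (A.3) otherwise. ∎

## Appendix B: Proofs of Section 4

*Proof of Corollary 2.* **Step 1. Sign changes.** By Assumption 4.2(2), $\mathrm P(p'V=0|X)=0$ for $p\ne0$. Take $p_0,p_1\in\mathcal P$ with $\|p_1-p_0\|\le1/(4\Lambda)$. Put $p_s=p_0+s(p_1-p_0)$, so that $\|p_s\|\ge1/(4\Lambda)$ for $s\in[0,1]$.

Let $\mathcal E$ be the event that $p_0'V$ and $p_1'V$ have strictly opposite signs. On $\mathcal E$,
$$\lim_{t\downarrow0}\frac1{2t}\int_0^1|(p_1-p_0)'V|\,1\{|p_s'V|\le t\}\,\mathrm ds=1.$$
Apply Fatou's lemma, the inequality $(1+|x|)|y|\le1+x^2+y^2$, and Assumption 4.2(2). For every unit $u$,
$$\mathbb E[(1+|u'V|)1_{\mathcal E}\,|\,X]\le C\|p_1-p_0\|.\tag{B.1}$$

**Step 2. Assumptions 3.2 and 3.3.** By dominated convergence, $\Psi$ has gradient
$$G(p)=\mathbb EVY(p)=\mathbb EV\big(Y(p)-\mathbb E[Y_L|X]\big).$$
Cauchy–Schwarz in each direction gives $\|G(p)\|\le C$. Since $|Y(p_1)-Y(p_0)|\le B1_{\mathcal E}$ almost surely, (B.1) gives
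$$\|G(p_1)-G(p_0)\|+|\gamma_0(p_1,X)-\gamma_0(p_0,X)|\le C\|p_1-p_0\|.$$
The left side is bounded, so the inequality extends to all $p_0,p_1\in\mathcal P$. This verifies Assumption 3.2. Assumption 3.3 follows from $A_0=VE'$ and
$$g_0(p)=p'V\cdot(Y_L-\gamma_0(p,X))+(p'V)_+\cdot\Delta.$$

**Step 3. Assumption 3.4.** Fix nuisance values obeying the bounds in Assumption 4.1. Put $z=p'V$, $a=p'(\eta-\eta_0)(X)$ and $b=(\gamma-\gamma_0)(p,X)$. Then
$$g(W,p,\xi(p))-g_0(p)=-a\,(Y(p)-\gamma_0(p,X))-zb+ab+\Delta R,$$
where $R=(z-a)_+-z_++a1\{z>0\}$ obeys $0\le R\le|a|1\{|z|\le|a|\}$.

The first two terms have mean zero given $X$. The mean of the third is at most $C\eta_N\gamma_N$ in absolute value. Assumption 4.2(2) gives $\mathbb E\Delta R\le C\mathbb Ea^2\le C\eta_N^2$. Similarly, in
$$A-A_0=-(\eta-\eta_0)E'-V(m-m_0)'+(\eta-\eta_0)(m-m_0)',$$
only the last term can have a nonzero mean, and its mean has norm at most $\eta_Nm_N$. So we may take $\mu_N=C\eta_Ns_N$.

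Each term above, after projection in the matrix case, is bounded by $|\phi_1\phi_2|$, where both variables have $\psi_2$ norm at most $C$ and $\|\phi_1\|_2\le Cs_N$. This gives the $\psi_1$ bound. Splitting on the event $\{|\phi_2|\le C\sqrt{\log N}\}$ gives
$$\|\phi_1\phi_2\|_2\le C\big(s_N\sqrt{\log N}+1/N\big).$$
So we may take $r_N=C\min\{1,\ s_N\sqrt{\log N}+1/N\}$.

**Step 4. Assumption 3.5.** Let $\varepsilon=Y_L-\mathbb E[Y_L|Z,D,X,\Delta]$. Then $h(q)$ equals $p(q)'V\varepsilon$ plus a function of $(Z,D,X,\Delta)$. The two parts are uncorrelated across all directions. Hence
$$\Omega(q,s)-q'\Sigma^{-1}\mathbb E[VV'\varepsilon^2](\Sigma^{-1})'s$$
is a positive semidefinite kernel. Assumptions 3.1 and 4.2(3) give Assumption 3.5 with $\kappa^2=1/(B\Lambda^2)$.

**Step 5. Rates.** Substituting $\mu_N$ and $r_N$ gives the stated bound on $\rho_N$. In case (a), $\sqrt d\log N=o(N^{1/4})$, so all three terms vanish. In case (b), $\sqrt Ns_N^2=o(\sqrt d)$ and $s_N\log N=o((d\log^4N/N)^{1/4})=o(1)$. Hence $\rho_N=o(\sqrt d)$. ∎
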